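\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gr}{\operatorname{Gr}}

\begin{document}

\title{A short convergence proof for Block Majorization-Minimization on the Grassmann Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
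\maketitle

\begin{abstract}
Block Majorization-Minimization (MM) lowers a cost function by minimizing upper bounds of it, one block of variables at a time. Lopez and Riba stated a convergence theorem for the case where one block is a subspace, and argued it through limits of Grassmann geodesics. This letter gives an argument with no geodesic constructions and no subsequences: it consists of the descent inequality and one application of the extreme value theorem. It shows, without any quasiconvexity, that the iterates converge to a compact set of stationary points and that their increments vanish. The original statement also asserts convergence to a single point. Under the usual meaning of majorization this assertion is false, as an explicit example on $\Gr(2,1)$ shows. It becomes true when the stationary points are isolated or countable.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ajorization}-Minimization (MM) replaces a difficult optimization problem by a sequence of easier ones, in each of which a surrogate that touches the cost from above is minimized \cite{sun}. When the variables fall into groups, each group can be given its own surrogate and updated in turn. The standard analysis of this block MM scheme, due to Razaviyayn, Hong and Luo \cite{rhl}, is formulated for closed convex constraint sets.

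In many signal processing problems one of the unknowns is a subspace, that is, a point of the Grassmann manifold \cite{edelman}. Lopez and Riba \cite[Theorem 1]{lr} treat this case by carrying the proof of \cite[Theorem 2(a)]{rhl} from segments over to geodesics, with the help of principal angles, aligned representatives and geodesic quasiconvexity. The simplest earlier argument that we know for block MM is that of \cite[Theorem 2(b)]{rhl}, which relies on a compact sublevel set instead. Peng and Vidal \cite[Theorem 2]{pv} use the same method for differentiable costs on non-convex sets. It extracts a subsequence along which all the intermediate iterates of a cycle converge, passes each subproblem to the limit, derives the descent inequalities again for the limit points, and identifies these points block by block. Complexity bounds under smoothness assumptions are given in \cite{li}.

The purpose of this letter is to do without that limiting procedure. The pairs formed by a point and its update make up a compact set. Away from the fixed points, an update therefore lowers the cost by at least a fixed amount, and this can happen only finitely often. This one count shows both that the iterates approach the stationary points and that their increments vanish. The principle behind it is not ours. Closedness, compactness and strict descent are the ingredients of the theorems of Zangwill \cite{zangwill} and Meyer \cite{meyer}, whose use for single-block MM is surveyed in \cite[Section 2.1]{lange}, and arguments by uniform decrease are classical \cite{polak}. Our contribution is a direct proof for block MM that invokes none of these results.

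One part of \cite[Theorem 1]{lr} has to be corrected. With the majorization property that its proof uses, the hypotheses do not force the sequence to converge to a single point (Example~\ref{ex:counter}). We prove convergence to the set of stationary points, which is the sense of convergence in \cite[Theorem 2(b)]{rhl}, under fewer hypotheses than \cite{lr} (Theorem~\ref{thm:main}). Convergence to a single point follows under one additional condition (Corollary~\ref{cor:point}). The majorization property is misprinted in \cite{lr}, and the statement obtained by taking the misprint literally is true for a trivial reason (Remark~\ref{rem:literal}).

\section{Preliminaries and Definitions}

\subsection{Grassmann manifold and constraint set}

\subsubsection{Points and distance}

The Grassmann manifold $\Gr(N,D)$ consists of the $D$-dimensional subspaces of $\mathbb{R}^N$. We write a subspace as an $N\times D$ matrix $\bG$ whose columns are an orthonormal basis of it. Functions, equalities and uniqueness always refer to the subspace and not to the basis. The arclength distance $d_c$ makes $\Gr(N,D)$ a metric space \cite{edelman}.

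\subsubsection{Constraint set}

Let $\cX=\cG\times\cC$, where $\cG\subseteq\Gr(N,D)$ is geodesically convex (any two of its points are joined by a geodesic inside it) and $\cC$ is a closed convex subset of a Euclidean space. We give $\cX$ the metric
\begin{equation*}
    \rho\big((\bG,\bc),(\bH,\bd)\big)=d_c(\bG,\bH)+\|\bc-\bd\|_2,
\end{equation*}
and write $B_\varepsilon(\bZ)$ for the open ball of radius $\varepsilon$ about $\bZ$.

\subsection{First-order optimality concepts}

\subsubsection{Lower directional derivative}

Let $\bDelta$ be a tangent vector at $\bG$, and let $\bGamma$ be the geodesic that leaves $\bG$ with velocity $\bDelta$. The direction $(\bDelta,\bdelta)$ is \emph{feasible} at $\bX=(\bG,\bc)$ if $(\bGamma(t),\bc+t\bdelta)\in\cX$ for $t\in[0,1]$. In that case
\begin{equation}
    \label{eq:derivative}
    f'(\bX;\bDelta,\bdelta)=\liminf_{t\downarrow0}\frac{f(\bGamma(t),\bc+t\bdelta)-f(\bX)}{t},
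\end{equation}
and likewise for a function of one block. In \cite{lr} the quotient is written with $\bG+t\bDelta$, which requires extending $f$ beyond orthonormal matrices. Any locally Lipschitz extension gives the value \eqref{eq:derivative}, because $\bGamma(t)=\bG+t\bDelta+O(t^2)$. Our proof uses only that the derivative is nonnegative at a minimizer.

\subsubsection{Stationarity and regularity}

A point $\bX$ is \emph{stationary} if \eqref{eq:derivative} is nonnegative for all feasible directions. It is \emph{blockwise stationary} if this holds for the feasible directions of the forms $(\bDelta,\bzero)$ and $(\bzero,\bdelta)$. The function $f$ is \emph{regular} if every blockwise stationary point is stationary (cf.\ \cite{tseng,rhl,lr}). Differentiable functions are regular, since \eqref{eq:derivative} is then linear in the direction.

\section{Convergence proof for block MM with a Grassmann block}

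For a continuous function $f:\cX\to\mathbb{R}$, the problem to be solved is
\begin{equation}
    \label{eq:problem}
    \min_{\bG\in\cG,\ \bc\in\cC} f(\bG,\bc).
\end{equation}
Starting from $\bX_0\in\cX$, block MM computes $\bX_i=(\bG_i,\bc_i)$ by
\begin{subequations}
    \label{eq:updates}
    \begin{align}
        \bG_{i+1}&=\arg\min_{\bH\in\cG}\, g_G(\bH|\bG_i,\bc_i),\\
        \bc_{i+1}&=\arg\min_{\bd\in\cC}\, g_c(\bd|\bG_{i+1},\bc_i).
    \end{align}
\end{subequations}
We call the point after the bar the \emph{anchor} of the surrogate. The assumptions of \cite{lr}, required at every anchor $\bX=(\bG,\bc)\in\cX$, are the following.
\begin{enumerate}
    \item[(A1)] $g_G(\bG|\bX)=g_c(\bc|\bX)=f(\bX)$.
    \item[(A2)] $g_G(\bH|\bX)\geq f(\bH,\bc)$ and $g_c(\bd|\bX)\geq f(\bG,\bd)$ for all $\bH\in\cG$ and $\bd\in\cC$.
    \item[(A3)] For feasible directions, and with the anchor held fixed,
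    \begin{align*}
        g_G'(\bG|\bX;\bDelta)&=f'(\bX;\bDelta,\bzero),\\
        g_c'(\bc|\bX;\bdelta)&=f'(\bX;\bzero,\bdelta).
    \end{align*}
    \item[(A4)] $g_G$ and $g_c$ are jointly continuous in their arguments.
    \item[(A5)] $g_G(\cdot|\bX)$ is quasiconvex along geodesics in $\cG$, and $g_c(\cdot|\bX)$ is quasiconvex.
\end{enumerate}
Here (A2) has the form in which it is applied in \cite[Eq.~(15)]{lr}. Assumption (A5) will not be needed.

Call a pair of points $\bX=(\bG,\bc)$ and $\bX^+=(\bG^+,\bc^+)$ of $\cX$ a \emph{sweep} if
\begin{equation}
    \label{eq:sweep}
    \begin{aligned}
        g_G(\bG^+|\bG,\bc)&\leq g_G(\bH|\bG,\bc) &&\forall\,\bH\in\cG,\\
        g_c(\bc^+|\bG^+,\bc)&\leq g_c(\bd|\bG^+,\bc) &&\forall\,\bd\in\cC.
    \end{aligned}
\end{equation}
Thus \eqref{eq:updates} says that each $(\bX_i,\bX_{i+1})$ is a sweep. Let $S=\{\bX\in\cX: f(\bX)\leq f(\bX_0)\}$, and let $\cF$ be the set of \emph{fixed points} in $S$, namely those $\bZ\in S$ for which $(\bZ,\bZ)$ is a sweep.

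\begin{theorem}
    \label{thm:main}
    Let (A1)--(A4) hold, let each surrogate have a unique minimizer at every anchor, let $S$ be compact, and let $f$ be continuous and regular. Then $\cF$ is a compact set of stationary points of \eqref{eq:problem}. For every $\varepsilon>0$ and all but finitely many $i$, the iterates $\bX_i$ and $\bX_{i+1}$ lie in a common ball $B_\varepsilon(\bZ)$ with $\bZ\in\cF$. In particular,
    \begin{equation}
        \label{eq:conclusion}
        \rho(\bX_i,\cF)\to0,\qquad \rho(\bX_i,\bX_{i+1})\to0,
    \end{equation}
    and every limit point of $\{\bX_i\}$ is stationary.
\end{theorem}

\begin{proof}
    By (A4), each inequality in \eqref{eq:sweep} defines a closed set. Hence the set $\cR$ of sweeps in $S\times S$ is compact, and so is $\cF$. At a fixed point each block minimizes its own surrogate, so the point is blockwise stationary by (A3), and stationary by regularity.

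    By (A1), \eqref{eq:sweep} and (A2), every sweep satisfies
    \begin{equation}
        \label{eq:descent}
        \begin{aligned}
            f(\bX)&=g_G(\bG|\bG,\bc)\geq g_G(\bG^+|\bG,\bc)\geq f(\bG^+,\bc)\\
            &=g_c(\bc|\bG^+,\bc)\geq g_c(\bc^+|\bG^+,\bc)\geq f(\bX^+).
        \end{aligned}
    \end{equation}
    So the iterates stay in $S$. Since minimizers are unique, the first inequality in each line is strict if the corresponding block moves. Thus $f(\bX)>f(\bX^+)$ unless $\bX^+=\bX$.

    Remove from $\cR$ the open sets $B_\varepsilon(\bZ)\times B_\varepsilon(\bZ)$, $\bZ\in\cF$. The remainder $\cR_\varepsilon$ is compact and contains no pair with $\bX^+=\bX$. The continuous function $f(\bX)-f(\bX^+)$ is positive on $\cR_\varepsilon$, hence bounded below there by some $\eta>0$. As the cost never increases, at most $(f(\bX_0)-\min_S f)/\eta$ indices $i$ have $(\bX_i,\bX_{i+1})\in\cR_\varepsilon$. For every other index, the pair lies in one of the removed sets.
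\end{proof}

The bound on the number of exceptional indices holds for all runs started in $S$ at once, although $\eta$ is not explicit. Neither the convexity of $\cG$ nor that of $\cC$ was used. With more than two blocks the proof is the same, with one line per block in \eqref{eq:sweep} and \eqref{eq:descent}, because every anchor is made of blocks of $\bX$ and $\bX^+$.

\begin{corollary}
    \label{cor:point}
    Under the hypotheses of Theorem~\ref{thm:main}, the limit points of $\{\bX_i\}$ form a nonempty, compact and connected set of stationary points. Hence the whole sequence converges to one stationary point if the stationary points in $S$ contain no connected set with more than one element, for instance if they are isolated or countable. If there is only one, it is the global minimizer.
\end{corollary}

\begin{proof}
    We repeat Ostrowski's argument \cite{ostrowski}. Since $S$ is compact, the set $\Omega$ of limit points is nonempty and compact, and $\rho(\bX_i,\Omega)\to0$. By Theorem~\ref{thm:main}, $\Omega\subseteq\cF$. Suppose that $\Omega$ is the union of two nonempty compact sets at distance $3r>0$. For large $i$, each iterate is within $r$ of one of them and, by \eqref{eq:conclusion}, each increment is smaller than $r$. The sequence then stays within $r$ of the same set, so the other contains no limit point, which is absurd. Thus $\Omega$ is connected. Under the additional condition it is a single point, to which the sequence converges. Finally, a minimizer of $f$ on $S$ exists, minimizes $f$ on $\cX$, and is therefore stationary.
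\end{proof}

\begin{remark}
    \label{rem:literal}
    As printed in \cite{lr}, both inequalities of (A2) have $f(\bG,\bc)$ on the right. Together with (A1), this says that every block already minimizes its own surrogate. By uniqueness the sequence is then constant, and $\bX_0$ is stationary by (A3) and regularity. This proves the literal statement of \cite[Theorem 1]{lr}, which covers only algorithms that never move.
\end{remark}

With the intended (A2), the additional condition in Corollary~\ref{cor:point} cannot be omitted. Descent sequences with a continuum of limit points are known for gradient methods \cite{ama} and for alternating minimization \cite[Section 5.2]{bp}. The next example shows the same phenomenon under all the hypotheses of \cite[Theorem 1]{lr}, including (A5).

\begin{example}
    \label{ex:counter}
    Let $\cG\subset\Gr(2,1)$ consist of the lines spanned by $(\cos\theta,\sin\theta)^T$ with $|\theta|\leq\frac12$. This is a geodesically convex arc with arclength parameter $\theta$, and we identify it with $[-\frac12,\frac12]$. Let $\cC=[0,\infty)$. For $c>0$ put $u=1/c$, $v=u+e^{-u}$ and
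    \begin{equation*}
        m(c)=\frac1v,\qquad a(c)=\frac{\sin v-\sin u}{2},
    \end{equation*}
    and set $m(0)=a(0)=0$. Then $0<m(c)<c$ for $c>0$, and $m$ is continuous on $\cC$. Moreover $|a(c)|\leq e^{-u}/2$ and
    \begin{equation*}
        |a'(c)|=\frac{u^2}{2}\left|(1-e^{-u})\cos v-\cos u\right|\leq u^2e^{-u}<1.
    \end{equation*}
    Hence $a$ is continuously differentiable on $\cC$, with $a'(0)=0$. Define
    \begin{align*}
        f(\theta,c)&=c-\theta\,a(c),\\
        g_G(\varphi|\theta,c)&=f(\varphi,c)+\tfrac12(\varphi-\theta)^2,\\
        g_c(s|\theta,c)&=f\big(\theta,\ m(c)+|s-m(c)|\big).
    \end{align*}

    \emph{The hypotheses hold.} The cost is continuously differentiable, hence regular. Since $\partial f/\partial c\geq\frac12$ and $f(\theta,0)=0$, it is strictly increasing in $c$ and satisfies $f\geq c/2$, so its sublevel sets are compact. Both surrogates are jointly continuous. The first adds a proximal term to a function affine in $\varphi$, so it satisfies (A1)--(A3), is strictly convex, and has a unique minimizer on $\cG$. The second is a strictly increasing function of $|s-m(c)|$, so it is quasiconvex with unique minimizer $m(c)$. It satisfies (A2) because $m(c)+|s-m(c)|\geq s$. It equals $f(\theta,s)$ on $[m(c),\infty)$, which is a neighborhood of $c$ in $\cC$, also when $c=0$. This gives (A1) and (A3).

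    \emph{The iterates do not converge.} The updates are $c_{i+1}=m(c_i)$ and $\theta_{i+1}=\theta_i+a(c_i)$, provided that the latter value lies in $\cG$. Start from $c_0=1$ and $\theta_0=\frac12\sin1$, and write $u_i=1/c_i$. By induction,
    \begin{equation}
        u_{i+1}=u_i+e^{-u_i},\qquad \theta_i=\tfrac12\sin u_i\in\cG.
    \end{equation}
    The increasing sequence $u_i$ tends to infinity, since a finite limit $u$ would satisfy $e^{-u}=0$. Its increments therefore tend to zero. Consequently $c_i\to0$, while every point of $\cG$ is a limit point of $\{\theta_i\}$. The set of limit points of the iterates is the whole arc $\cG\times\{0\}$.
\end{example}

The step of \cite{lr} that fails here is its Eq.~(18). It treats $\bG_{i_{k+1}}$, the next term of a subsequence, as the minimizer of the surrogate anchored at iterate $i_k$, whereas that minimizer is $\bG_{i_k+1}$. Once the index is corrected, the argument controls only the distance between consecutive iterates.

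\section{Conclusions}

The convergence of block MM to the set of stationary points, with a block in the Grassmann manifold, follows from the descent inequality and the extreme value theorem. The geometry of the manifold is needed only to define stationarity. The hypotheses of \cite{lr} allow the limit points to fill an arc, so a claim that a subspace estimate converges to a single subspace needs a further property of the problem, such as the one in Corollary~\ref{cor:point}.

\end{document}
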